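# Intractability of Exact Time-Fuel Optimal Feedback for Controllable Single-Input LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steering a controllable single-input linear time-invariant (LTI) system of order $n$ to the origin, with $|u|\le1$ and free final time, at least cost $\int_0^{t_f}(k+|u|)\,dt$. For every such plant and every $k>0$, we prove that the optimal feedback simulates any nondeterministic Boolean circuit whose size is at most a fixed fraction of $n$. The circuit inputs correspond to states on one line segment, arbitrarily near the origin. The optimal control begins with $0$ at accepted inputs and with $+1$ at the others. Consequently, for large $n$, a switching rule based on signs of polynomials needs total degree exponential in $n$. Also, deciding from the initial state whether to thrust or coast is NP-hard. This holds for every fixed rational $k$ and every polynomial-time constructible sequence of such plants with rational entries, one of each order, for example the integrator chains. The same results hold for time-optimal hands-off control. They concern exact optimality, and the cost differences involved are exponentially small.

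## I. Introduction

Controls that are off for much of the time save fuel and actuator use, and they are a main topic of sparse control [2], [3]. Penalizing the duration as well leads to the time-fuel problem [4] and to its counterpart, time-optimal hands-off control [5]. The classical aim is a *synthesis*, that is, a rule that selects the optimal input from $\{+1,0,-1\}$ given the present state.

For minimum time, much of this aim has been achieved. Korobov and Sklyar solved the integrator chain of every order by means of Hankel determinants [6], and switching surfaces can be computed by elimination [7]. Time-fuel syntheses are known for various second-order plants [4] and for the triple integrator [8]. In a remark recalled in [1], Ryan [8] judged the prospect of similar results in higher order to be remote. Hájek [9] studied general order with fixed final time.

The closest work to ours is that of Sarkar, Patil and Kar [1]. For real eigenvalues they list the switching sequences allowed by root counts derived from Pontryagin's principle, and they attach a static program to each. The number of programs is exponential in $n$. They leave two directions open: making the computation scale, and classifying initial states by their sequences.

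In this article we show that an exact solution of either task meets an obstruction, and that the obstruction is present in *every* controllable single-input plant of high order. Theorem 2 embeds arbitrary nondeterministic circuits in the optimal feedback. Corollary 1 deduces an unconditional exponential lower bound for polynomial switching rules, which gives a precise form to Ryan's remark. Corollary 2 shows that even the first symbol of the optimal sequence is NP-hard to find. This applies to $\mathbf A=\operatorname{diag}(-1,\dots,-n)$, $\mathbf B=(1,\dots,1)^T$, whose case $n=2$ is the example of [1].

Hardness proofs in control usually encode the instance in the plant matrices. See the survey [10] and the recent results on output feedback [11], [12]. Here the plant and the weight are prescribed, the target is the origin, and only the initial state carries information. We know of no earlier published complexity lower bound for this problem.

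The proof borrows several ideas. The moment formulation is classical [6]. Minimization over a polytope with one concave direction is NP-hard [13], [14], but we cannot use this directly, because our control problem produces only the special polytopes of the discrete moment problem [15]. Our hard polytope joins two cubes of Klee–Minty type, whose large shadows were found in [16]. Its objective is related to the tent-map approximation of the square [17]. We transfer it to moment form by a separation of scales in the manner of Viro's patchworking [18].

## II. Mathematical Notation and Preliminaries

Let $\mathcal P_d$ be the real polynomials of degree at most $d$. Vectors and coefficient vectors carry the maximum norm, and matrices and functionals carry the induced norm. We write $u_\pm=\max(\pm u,0)$.

A *circuit* $\Phi:\{0,1\}^r\times\{0,1\}^{r'}\to\{0,1\}$ consists of NAND gates. Its size $S$ counts inputs and gates. A word $s\in\{0,1\}^r$ is *accepted* if $\Phi(s,s')=1$ for some $s'$, and *rejected* otherwise. We allow $r=0$.

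Five parameters $\eta,\theta,M,\varepsilon,h$ will be fixed **in this order**. The parameter $M$ is sufficiently large and the others are sufficiently small, with $\eta\le\frac14$ and $\theta\le\eta^2$. The constant in $O_0(\cdot)$ depends only on $\Phi,n,k$. The constant in $O_1(\cdot)$ may also depend on $\eta,\theta$, and that in $O_2(\cdot)$ also on $M$. None depends on $s$ or on the plant. We write $1/O_i(1)$ for the reciprocal of such a constant.

The first lemma is a form of the standard reduction to knapsack [19].

**Lemma 1.** There is an absolute constant $C_1\ge2$ such that, for every $m\ge C_1S$, one can compute in time polynomial in $m$ an equation with integer coefficients
$$\sum_{i=1}^m a_i\sigma_i=a_0,\qquad \sigma\in\{\pm1\}^m,\tag{1}$$
with the following property for each $s$. Among the solutions with $\sigma_i=2s_i-1$ for $i\le r$, exactly one has $\sigma_{r+1}=+1$, and it is computable in polynomial time. One with $\sigma_{r+1}=-1$ exists if and only if $s$ is accepted.

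*Proof.* Form a circuit of size $O(S)$ with inputs $(s,e,s')$ and output $(e\wedge[s'=0])\vee(\neg e\wedge\Phi(s,s'))$. For bits, $c=\mathrm{NAND}(a,b)$ holds exactly when $a+b+2c-d=2$ for some bit $d$, which is then unique. Write this equation for every gate. Set the output equal to $1$, and pad with bits set equal to $0$.

Each residual has modulus at most $3$. Multiplying the $i$th equation by $4^i$ and adding therefore gives one equivalent equation. List $s,e$ first and replace each bit by $(1+\sigma_i)/2$. ∎

## III. Problem Formulation

Consider the system
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu,\qquad \mathbf x\in\mathbb R^n,\quad u\in\mathbb R,$$
with $(\mathbf A,\mathbf B)$ controllable. Nothing is assumed about the eigenvalues. A control is *admissible* if it is measurable and $|u|\le1$.

**Problem 1 (Time-fuel optimal control).** Given $k>0$ and $\mathbf x_0$, find $t_f$ and an admissible $u$ that steers $\mathbf x_0$ to the origin at time $t_f$ and minimizes $\int_0^{t_f}(k+|u|)\,dt$.

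Denote the optimal cost by $J^*(\mathbf x_0)$. If the problem is feasible, a minimizer exists by weak compactness, since $k>0$ bounds the final time. A control *begins with* $a$ if it equals $a$ almost everywhere on some interval $[0,t_0)$ with $t_0>0$.

### A. Main result

**Theorem 2** is stated after the necessary conditions below, which fix the scaling used in its proof. For $h>0$ put
$$\mathbf C_h=\Big[\mathbf B,\,-h\mathbf{AB},\dots,\tfrac{(-h)^{n-1}}{(n-1)!}\mathbf A^{n-1}\mathbf B\Big],\qquad (\varphi_0,\dots,\varphi_{n-1})^T=\mathbf C_h^{-1}e^{-h\mathbf At}\mathbf B .$$
To a linear functional $L$ on $\mathcal P_{n-1}$ associate the state
$$\mathbf x_0=-h\,\mathbf C_h\big(L(1),L(t),\dots,L(t^{n-1})\big)^T.\tag{2}$$
With time and cost measured in units of $h$, Problem 1 becomes
$$\text{minimize } J=kT+\int_0^T|u|\quad\text{subject to}\quad\int_0^T\varphi_iu=L(t^i),\quad 0\le i<n.\tag{3}$$

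Let $\bar T=2+2/k$, and suppose $h\le1$ and $h\bar T\|\mathbf A\|\le1$. The exponential series bounds $\varphi_i-t^i$ and its derivative on $[0,\bar T]$ by $3h\|\mathbf C_1^{-1}\|\|\mathbf B\|(\bar T\|\mathbf A\|)^n$. We always take $h$ so small that
$$|\varphi_i-t^i|\le\varepsilon^5,\qquad|(\varphi_i-t^i)'|\le\varepsilon^5\qquad\text{on }[0,\bar T].\tag{4}$$
Note that $\varphi_i-t^i$ vanishes at $t=0$.

**Theorem 1 (Pontryagin's principle [20]).** Let $(u,T)$ solve (3), and suppose $|u|<1$ on a subset of $[0,T]$ of positive measure. Then there is $\psi=\sum_i\pi_i\varphi_i$ such that $u(t)$ minimizes $|a|-\psi(t)a$ over $a\in[-1,1]$ for almost every $t\in[0,T]$.

The hypothesis excludes the abnormal case, in which controllability forces $|u|=1$ almost everywhere. Thus $u=\operatorname{sgn}\psi$ where $|\psi|>1$, and $u=0$ where $|\psi|<1$.

Put $\bar\psi=\sum_i\pi_it^i$, so that $\bar\psi(0)=\psi(0)$. Suppose an admissible control on the same interval $[0,T]$ has cost $J'$ and satisfies the constraints in (3) with $L+\varepsilon^4E$ in place of $L$. Integrating the minimum condition gives
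$$J'-J\ge\varepsilon^4E(\bar\psi).\tag{5}$$

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\Phi$ be a circuit of size $S$, let $(\mathbf A,\mathbf B)$ be any controllable single-input pair of order $n\ge CS$, and let $k,\varrho>0$. Then there are distinct states $\mathbf x(s)$, $s\in\{0,1\}^r$, lying in lexicographic order on a line segment in the ball $\|\mathbf x\|\le\varrho$, at which Problem 1 is feasible. There are also numbers $V(s)$ and $\delta>0$ such that:

1. If $s$ is accepted, every optimal control from $\mathbf x(s)$ begins with $0$, and $J^*(\mathbf x(s))\le V(s)-\delta$.
2. If $s$ is rejected, every optimal control from $\mathbf x(s)$ begins with $+1$, and $J^*(\mathbf x(s))\ge V(s)+\delta$.

If $\mathbf A,\mathbf B,k,\varrho$ are rational, then $\mathbf x(s),V(s),\delta$ can be taken rational and computed in polynomial time from these data, $\Phi$ and $s$.

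The proof occupies Sections IV–VI.

### B. Consequences

**Corollary 1.** There are absolute constants $c>0$ and $n_0$ such that the following holds for every controllable single-input pair of order $n\ge n_0$, every $k>0$ and every neighbourhood of the origin. Suppose the sign vector of finitely many polynomials distinguishes, in that neighbourhood, the states where all optimal controls begin with $0$ from those where all begin with $+1$. Then the degrees of the polynomials sum to at least $2^{cn}$.

*Proof.* Apply Theorem 2 to $\Phi=s_r$, with $r$ a fixed fraction of $n$. The first control value alternates along the $2^r$ collinear states. Discard the polynomials that vanish identically on the line. Each closed segment between consecutive states contains a root of a remaining polynomial, and a root lies in at most two such segments. So the degrees sum to at least $(2^r-1)/2$. ∎

**Corollary 2.** Fix a rational $k>0$ and controllable rational single-input pairs $(\mathbf A_n,\mathbf B_n)$ of orders $n=1,2,\dots$, computable in time polynomial in $n$. The following tasks are NP-hard for rational feasible $\mathbf x_0\in\mathbb R^n$:

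1. deciding whether all optimal controls begin with $0$ or all begin with $+1$, given that one of these holds;
2. computing $J^*(\mathbf x_0)$ within an additive error specified in binary.

Under the Exponential Time Hypothesis, neither task can be done in time $2^{o(n)}$ times a polynomial in the input length.

*Proof.* Take $r=0$, and let $\Phi$ evaluate a 3-CNF formula. Then $n$ can be taken linear in the number of clauses. Under the hypothesis, 3-SAT cannot be decided in time subexponential in that number [21]. ∎

## IV. Optimal Control Problem to Optimization Problem

Fix nodes $0=z_0<z_1<\dots<z_{N+1}=1$ with $N\ge1$, and an integer $D\ge0$ with $n=2N+D+2$. Fix weights $c_1,\dots,c_N>0$ and a functional $\Lambda$ on $\mathcal P_D$. In this section the constants in $O_2$ depend only on these data and on $k$. Put $\kappa=k(k+2)$. We construct a state at which Problem 1 approximates the static problem
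$$\text{minimize}\quad\sum_{j=1}^Nc_jv_j+2\kappa\sqrt{v_{N+1}}\tag{OP}$$
subject to
$$\sum_{j=0}^{N+1}v_jq(z_j)=\Lambda(q)\quad(q\in\mathcal P_D),\tag{6}$$
$$v_0\le0,\qquad v_1,\dots,v_{N+1}\ge0.\tag{7}$$

The reference control is $+1$ with $N$ short coasts. The variable $v_0$ measures an additional initial coast, and $v_j$ measures a $-1$ pulse inside the $j$th coast. The variable $v_{N+1}$ measures a short terminal manoeuvre $(+1,0,-1)$. Its cost is linear in its length and its effect is quadratic, which produces the square root.

### A. The initial state

Let $\omega_*=\big(\kappa\prod_{j=1}^N(1-z_j)^2\big)^{-1}$ and
$$W(t)=\omega_*(1-t)\prod_{j=1}^N(t-z_j)^2,\qquad W_j=\tfrac12W''(z_j)>0\quad(1\le j\le N).$$
Then $W(0)>0$ and $W'(1)=-1/\kappa$. Choose $d_j$ within $\varepsilon$ of $(2/(c_jW_j))^{1/2}$, and put
$$I_j=[z_j-\varepsilon d_j,\,z_j+\varepsilon d_j],\qquad \omega(t)=\omega_*\prod_{j=1}^N\big((t-z_j)^2-\varepsilon^2d_j^2\big).$$

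Let $u_0$ be the indicator of $[0,1]\setminus\bigcup_jI_j$. Put $J_0=k+\int u_0$ and $K=[z_1/4,z_1/2]$. For $p\in\mathcal P_{n-1}$, let $\hat\Lambda(p)$ be $\Lambda$ applied to the quotient of $p$ on division by $W$. Our state is (2) with
$$L(p)=\int pu_0+\varepsilon^4\hat\Lambda(p)-\varepsilon^{9/2}\int_Kp.\tag{8}$$
The last term leaves room to correct small errors exactly.

### B. From static points to controls

**Lemma 2.** Let $E$ be a functional on $\mathcal P_{n-1}$. Let $v$ satisfy (7) and
$$\sum_{j=0}^{N+1}v_jq(z_j)=\Lambda(q)+E(Wq)\quad(q\in\mathcal P_D).$$
Let $\alpha\beta=\kappa v_{N+1}$ and $\varepsilon\le\alpha\le\beta-\varepsilon$. Suppose $E,v,\alpha,\beta$ are $O_2(1)$. Then some admissible control with final time $1+\varepsilon^2(\alpha+\beta)$ satisfies the constraints in (3) exactly for $L+\varepsilon^4E$, and has cost
$$J_0+\varepsilon^2\Big(\sum_{j=1}^Nc_jv_j+(k+2)\alpha+k\beta+O_2(\varepsilon)\Big).$$

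*Proof.* Put $\mu_j=v_j/(d_j^2W_j)$ and
$$\Psi(p)=\frac{v_0\,p(0)}{W(0)}+\sum_{j=1}^N\tfrac12d_j^2\mu_jp''(z_j)-\alpha\beta\,p'(1).$$
Then $\Psi(Wq)=\sum_jv_jq(z_j)$. So $\hat\Lambda+E-\Psi$ vanishes on multiples of $W$. By Hermite interpolation,
$$(\hat\Lambda+E-\Psi)(p)=\sum_{j=1}^N\big(b_jp(z_j)+b_j'p'(z_j)\big)+b\,p(1)$$
with coefficients $O_2(1)$. Modify $u_0$ on four kinds of disjoint sets. We record the change in $\int pu$ for $\|p\|\le1$.

*Beginning.* Put $u=0$ on $[0,\varepsilon^4|v_0|/W(0)]$. The change is $\varepsilon^4v_0p(0)/W(0)+O_2(\varepsilon^8)$.

*Coasts.* Replace $I_j$ by the interval with centre $z_j-\varepsilon^3b_j'/(2d_j)$ and half-width $\varepsilon d_j-\varepsilon^2\mu_j/2-\varepsilon^4b_j/2$. Put $u=-1$ on its concentric subinterval of length $\varepsilon^2\mu_j$. Locally, $1-u$ is the sum of the indicators of these two intervals. Since
$$\int_{z-a}^{z+a}p=2ap(z)+\tfrac13a^3p''(z)+O_2(a^5),$$
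the change is
$$\varepsilon^4\big(b_jp(z_j)+b_j'p'(z_j)+\tfrac12d_j^2\mu_jp''(z_j)\big)+O_2(\varepsilon^5).$$

*End.* After $t=1$, put $u=+1$ until $1+\varepsilon^2\alpha+\varepsilon^4b$, then $u=0$ until $1+\varepsilon^2\beta$, then $u=-1$ until $1+\varepsilon^2(\alpha+\beta)$. The change is $\varepsilon^4(b\,p(1)-\alpha\beta p'(1))+O_2(\varepsilon^6)$.

*Reserve.* Put $u=1-\varepsilon^{9/2}$ on $K$.

By (4), the required constraints now hold up to $O_2(\varepsilon^5)$. The matrix $(\int_K\varphi_it^j)$ is within $O_2(\varepsilon^5)$ of the Gram matrix of the monomials on $K$, so its inverse is $O_2(1)$. Adding a polynomial of size $O_2(\varepsilon^5)$ to $u$ on $K$ removes the error and keeps $0\le u\le1$ there.

Finally, $\int|u|=\int u+2\int u_-$. Here $\int u=\int u_0+O_2(\varepsilon^4)$ and $\int u_-=\varepsilon^2(\alpha+\sum_j\mu_j)$. Since $2\mu_j=c_jv_j+O_2(\varepsilon)$, the cost is as stated. ∎

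### C. From controls to static points

The converse applies to all measurable controls and all final times.

**Lemma 3.** Let $(u,T)$ be feasible in (3), with cost $J\le J_0+O_2(\varepsilon^2)$. Then $|u|<1$ on a subset of $[0,T]$ of positive measure. There are $v_1,\dots,v_N,\alpha,\beta\ge0$ and a nonnegative measure $\nu$ on $[0,1]$ such that $\max(T,1)=1+\varepsilon^2(\alpha+\beta)$,
$$\sum_{j=1}^Nv_jq(z_j)+\frac{\alpha\beta}{\kappa}q(1)-\int q\,d\nu=\Lambda(q)+O_2(\sqrt\varepsilon\,\|q\|)\quad(q\in\mathcal P_D),\tag{9}$$
and
$$J\ge J_0+\varepsilon^2\Big(\sum_{j=1}^Nc_jv_j+(k+2)\alpha+k\beta-O_2(\varepsilon)\Big).\tag{10}$$
On $[0,z_1/2]$, we have $d\nu=\varepsilon^{-4}(1-t)\,\omega\,(1-u)\,dt$.

*Proof.* Since $kT\le J\le k+2$, we have $T\le\bar T$. Extend $u$ by zero. By (4) and (8),
$$\int p(u-u_0)=\varepsilon^4\hat\Lambda(p)+O_2(\varepsilon^{9/2}\|p\|)\quad(p\in\mathcal P_{n-1}).\tag{11}$$
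Put $U=\int u_-$. The case $p=1$ gives
$$J=J_0+k(T-1)+2U+O_2(\varepsilon^4),\tag{12}$$
so $2U\le k(1-T)+O_2(\varepsilon^2)$. On $[0,1]$ we have the pointwise bounds
$$\omega(u-u_0)\le0\ \text{ off }\textstyle\bigcup_jI_j,\qquad \omega(u-u_0)\le|\omega|u_-=O_2(\varepsilon^2)u_-\ \text{ on }I_j.\tag{13}$$

Suppose $T<1$. Then $T\ge\int u\ge1-O_2(\varepsilon)$, so $\omega(u-u_0)=-\omega\le-1/(2\kappa)$ on $(T,1]$. Taking $p=\omega$ in (11) gives
$$\frac{1-T}{2\kappa}\le O_2(\varepsilon^2)U+O_2(\varepsilon^4).$$
With the bound on $U$, this yields $1-T=O_2(\varepsilon^4)$.

In all cases, therefore, $U=O_2(\varepsilon^2)$ and $\max(T,1)=1+\varepsilon^2\tau$ with $\tau=O_2(1)$. Moreover,
$$\int|u|=1-2\varepsilon\sum_jd_j+O_2(\varepsilon^2)<T,$$
which proves the first assertion.

Let $\alpha=\varepsilon^{-2}\int_1^\infty u_-$, $\alpha^+=\varepsilon^{-2}\int_1^\infty u_+$ and $\beta=\tau-\alpha\ge0$. By (11) and (13), $\int_1^\infty\omega u\ge-O_2(\varepsilon^4)$. On $[1,1+\varepsilon^2\tau]$ we have $\omega=1/\kappa+O_2(\varepsilon^2)$. Hence $\alpha^+\ge\alpha-O_2(\varepsilon^2)$. Placing $u_-$ as late and $u_+$ as early as possible gives
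$$Y:=\varepsilon^{-4}\int_1^\infty(1-t)u\le\alpha\tau-\tfrac12\alpha^2-\tfrac12(\alpha^+)^2\le\alpha\beta+O_2(\varepsilon^2).$$

Put $\mu_j=\varepsilon^{-2}\int_{I_j}u_-$ and $v_j=d_j^2W_j\mu_j$. Then (12) gives (10). Let
$$\bar\omega_j=\max_{I_j}(1-t)|\omega|=\varepsilon^2d_j^2W_j+O_2(\varepsilon^3).$$
Define $\nu$ to have an atom of mass $(\alpha\beta-Y)_+/\kappa$ at $1$, and the density
$$\varepsilon^{-4}\Big(\sum_j\bar\omega_ju_-\mathbf 1_{I_j}-(1-t)\omega(u-u_0)\Big)$$
on $[0,1]$. This density is nonnegative by (13).

Now use (11) with $p=(1-t)\omega q=Wq+O_2(\varepsilon^2\|q\|)$. After division by $\varepsilon^4$, the term containing $\bar\omega_j$ contributes $v_jq(z_j)+O_2(\varepsilon\|q\|)$. The part $t>1$ contributes $Yq(1)/\kappa+O_2(\varepsilon^2\|q\|)$. This proves (9). ∎

## V. Encoding a Circuit in the Optimization Problem

For $n\ge CS$ with $C$ large enough, choose $m$ among the first three integers $\ge C_1S$ so that
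$$n=3N-2m+4\quad\text{for an integer }N\ge8m+2.$$
Put $D=N-2m+2$. Then $n=2N+D+2$ and $2\le D<N$. Take equation (1) for this $m$.

### A. Constraints and cost function

Let $\bar a=1+\sum_{i=0}^m|a_i|$, and define
$$w_{1,i}=4^{m-i}\bar a,\qquad w_{2,i}=w_{1,i}+a_i\qquad(1\le i\le m).$$
For $l=1,2$ we have $w_{l,i}\ge1+\sum_{j>i}w_{l,j}$. Let $\mathcal Z$ be the set of sums $\sum_i\sigma_iw_{1,i}$ over the solutions $\sigma$ of (1). Let $\zeta_s\in\mathcal Z$ correspond to the solution with prefix $s$ and $\sigma_{r+1}=+1$. These numbers increase strictly with $s$ in lexicographic order.

The variable $\xi\in\mathbb R^{2m-1}$ has coordinates $\xi_0$ and $\xi_{l,i}$, for $l=1,2$ and $1\le i<m$. We abbreviate $\xi_{1,0}=\xi_0$, $\xi_{2,0}=\xi_0+a_0$ and $\xi_{l,m}=0$. The polytope $P_s$ is given by
$$\xi_{l,i}\pm\xi_{l,i-1}+w_{l,i}\ge0\quad(l=1,2;\ 1\le i\le m),\tag{14}$$
$$\zeta_s-\eta-\xi_0\ge0,\qquad \xi_0-\zeta_s+3w_{1,r+1}\ge0.\tag{15}$$
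We call the left sides the *constraint functions*. The cost function is
$$Q(\xi)=\sum_{l=1}^2\sum_{i=1}^m\big((\xi_{l,i}+w_{l,i})^2-\xi_{l,i-1}^2\big).$$
The squares telescope, so $Q+2\xi_0^2$ is affine.

**Lemma 4.**

(a) Solutions of (14) are $O_0(1)$. One of them, $\xi^s$, has $\xi^s_0=\zeta_s$ and $Q(\xi^s)=0$. At some $\xi^\circ\in P_s$, all constraint functions are at least $1/O_0(1)$.

(b) If $s$ is accepted, then $\min_{P_s}Q=0$, and every $\xi\in P_s$ with $Q(\xi)<\eta$ has $\xi_0\le\zeta_s-1$.

(c) If $s$ is rejected, then $Q\ge\min(1,\zeta_s-\xi_0)$ on $P_s$, and $\eta\le\min_{P_s}Q\le O_0(\eta)$.

*Proof.* Downward induction in (14) gives $|\xi_{l,i}|\le\sum_{j>i}w_{l,j}$. For a solution $\sigma$ of (1), put
$$\xi_0=\sum_i\sigma_iw_{1,i},\qquad \xi_{l,i}=\sigma_i\sum_{j>i}\sigma_jw_{l,j}\quad(i\ge1).$$
Then $\xi_{l,i}+w_{l,i}=|\xi_{l,i-1}|$ throughout. So every element of $\mathcal Z$ is the coordinate $\xi_0$ of a solution of (14) with $Q=0$.

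Let $\bar w_l=\sum_iw_{l,i}$. Take $\xi_0^\circ=\zeta_s-1$ and
$$\xi^\circ_{l,i}=\Big(1-\frac1{2\bar w_l}\Big)\sum_{j>i}w_{l,j}\quad(i\ge1).$$
Because $\zeta_s$ has $\sigma_{r+1}=+1$, we have $|\xi^\circ_{l,0}|\le\bar w_l-1$. The functions in (14) are then at least $1/(2\bar w_l)$, and those in (15) are at least $\frac12$. This proves (a).

We claim that (14) implies
$$Q(\xi)\ge\min\big(1,\operatorname{dist}(\xi_0,\mathcal Z)\big).\tag{16}$$
Put $e_{l,i}=\xi_{l,i}+w_{l,i}-|\xi_{l,i-1}|\ge0$. Since $\xi_{l,i}+w_{l,i}\ge1$, we have $Q\ge\sum e_{l,i}$. Iterating $\xi_{l,i-1}=\pm(\xi_{l,i}+w_{l,i}-e_{l,i})$ gives sign vectors $\sigma,\sigma'$ with
$$\Big|\xi_0-\sum_i\sigma_iw_{1,i}\Big|+\Big|\xi_0+a_0-\sum_i\sigma_i'w_{2,i}\Big|\le Q.$$
If $Q<1$, integrality gives $\sum_i(\sigma_i-\sigma'_i)w_{1,i}=\sum_i\sigma_i'a_i-a_0$. The right side has modulus below $\bar a$. Thus $\sigma=\sigma'$ and (1) holds, which proves (16).

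The elements of $\mathcal Z\setminus\{\zeta_s\}$ with prefix $s$ lie in $[\zeta_s-\frac83w_{1,r+1},\,\zeta_s-2]$, so they satisfy (15). They exist exactly when $s$ is accepted. Elements with another prefix are at distance at least $\frac{16}3w_{1,r+1}$ from $\zeta_s$, and hence at distance more than $1$ from the interval (15). Now (16) gives (b) and the lower bounds in (c). For the upper bound in (c), use $(1-\eta)\xi^s+\eta\xi^\circ\in P_s$. ∎

### B. Transfer to moment constraints

Put $\lambda=\kappa\theta^2/8$.

**Lemma 5.** There are nodes $z_j$, numbers $\gamma_1,\dots,\gamma_N\ge1$ and a sign $\chi$, all independent of $s$, with the following property. For each $s$ there are an affine map $\xi\mapsto v(\xi)\in\mathbb R^{N+2}$, a functional $\Lambda_s$ and a number $\Gamma_s$ such that:

(a) The range of $v(\cdot)$ is the solution set of (6) for $\Lambda=\Lambda_s$. The functional $\Lambda_s$ is a nonconstant affine function of $\zeta_s$.

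(b) For some $R_0>0$,
$$v_0(\xi)=-R_0\big(\zeta_s-\eta-\xi_0+O_0(\theta\|\xi\|)\big),\qquad v_{N+1}(\xi)=1+\chi\theta\big(\xi_0+O_0(\theta\|\xi\|)\big).$$
Every other constraint function $g$ has its own index $j\in\{1,\dots,N\}$ with $v_j(\xi)=R_j(g(\xi)+O_0(\theta\|\xi\|))$ and $R_j>0$. The remaining $v_j$ are at least $1$ on all solutions of (14).

(c) For $\xi=O_0(1)$,
$$\sum_{j=1}^N\gamma_jv_j(\xi)+2\kappa\sqrt{v_{N+1}(\xi)}=\Gamma_s+\lambda\big(Q(\xi)+O_0(\theta)\big).$$

*Proof.* Let $z^{(1)}=\frac14$, $z^{(2)}=\frac34$, and
$$f_\xi(t)=\xi_0+\sum_{l=1}^2\sum_{i=1}^{m-1}\frac{\theta^{i^2}\xi_{l,i}}{(t-z^{(l)})^i}.$$
At $t=0,\frac12,1$ this equals $\xi_0+O_0(\theta\|\xi\|)$. For $1\le i\le m$, consider
$$(\pm1)^i\theta^{i(i-1)}f_\xi\big(z^{(l)}\pm\theta^{2i-1}\big).$$
The term of order $j$ at the pole $z^{(l)}$ has coefficient $(\pm1)^{i+j}\theta^{(j-i)(j-i+1)}$, where $\xi_0$ counts as order $0$. The exponent vanishes for $j=i-1,i$ and is otherwise at least $2$. The other pole contributes $O_0(\theta\|\xi\|)$. So the expression is the linear part of (14), up to $O_0(\theta\|\xi\|)$.

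Assign the nodes $z^{(l)}\pm\theta^{2i-1}$ to (14), and the nodes $0,\frac12$ to the two constraints (15). Each constraint function $g$, with node $z$, now satisfies
$$g(\xi)=g(0)+\ell_zf_\xi(z)+O_0(\theta\|\xi\|),\qquad \ell_z\ne0,\quad\ell_0=-1.$$

Let $H(t)=(t-\frac14)^{m-1}(t-\frac34)^{m-1}$. Pass through the $4m+1$ interior constraint nodes from left to right. Before each, insert an auxiliary node at the midpoint of the gap if this is needed to make its index $j$ satisfy
$$(-1)^j\ell_{z_j}H(z_j)/H(0)>0.\tag{17}$$
This uses at most $8m+2$ interior nodes. Add equally spaced auxiliary nodes in the last gap until there are $N$.

Let $\Pi(t)=\prod_{j=0}^{N+1}(t-z_j)$. By Lagrange interpolation, the solutions of the homogeneous form of (6) are exactly the vectors $(F(z_j)/\Pi'(z_j))_j$ with $F\in\mathcal P_{N-D}=\mathcal P_{2m-2}$. By partial fractions, $\xi\mapsto Hf_\xi$ is a bijection onto $\mathcal P_{2m-2}$. Define
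$$v_j(\xi)=v_j(0)+\Theta\,\frac{(Hf_\xi)(z_j)}{\Pi'(z_j)},$$
where $\Theta$ and $\chi$ are fixed by
$$R_0:=\frac{\Theta H(0)}{\Pi'(0)}>0,\qquad \frac{\Theta H(1)}{\Pi'(1)}=\chi\theta.$$
The signs of $\Pi'(z_j)$ alternate. By (17), $R_j:=\Theta H(z_j)/(\ell_{z_j}\Pi'(z_j))$ is therefore positive at every interior constraint node.

Set $v_j(0)=R_jg(0)$ at these nodes. Set $v_0(0)=-R_0(\zeta_s-\eta)$ and $v_{N+1}(0)=1$. At auxiliary nodes take $v_j(0)$ large and independent of $s$. This gives (b). Defining $\Lambda_s(q)=\sum_jv_j(0)q(z_j)$ gives (a), since the coefficient of $\zeta_s$ in $\Lambda_s(1)$ is negative.

As $N\ge2m-1$, the linear parts of $v_1,\dots,v_N$ span all linear forms in $\xi$. They do not depend on $s$. Choose $\gamma_j$ with
$$\sum_{j=1}^N\gamma_jv_j(\xi)=\text{const}+\lambda\big(Q(\xi)+2\xi_0^2\big)-\kappa v_{N+1}(\xi).$$
By (6), adding a multiple of $z_j(1-z_j)$ to $\gamma_j$ changes only the constant. So we may assume $\gamma_j\ge1$. For $y=v_{N+1}(\xi)$,
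$$2\kappa\sqrt y-\kappa y=\kappa-\kappa(\sqrt y-1)^2=\kappa-2\lambda\xi_0^2+O_0(\theta^3).$$
This proves (c). ∎

## VI. Characterization of Time-Fuel Optimal Control

We now prove Theorem 2. Put $q_0(t)=t(1-t)$. Apply Section IV with the nodes of Lemma 5 and
$$\Lambda=\Lambda_s,\qquad c_j=\gamma_j+Mq_0(z_j).$$
Let $\mathbf x(s)$ be the state given by (2) and (8). Only $\Lambda_s$ depends on $s$. So the states are distinct and lie on a line in the order of the $\zeta_s$. For small $h$ they lie in the required ball.

Normalize a cost $J$ to $\hat J$ by
$$J=J_0+\varepsilon^2\big(M\Lambda_s(q_0)+\Gamma_s+\lambda\hat J\big).\tag{18}$$
For $v$ and $E$ as in Lemma 2,
$$\sum_{j=1}^Nc_jv_j=\sum_{j=1}^N\gamma_jv_j+M\Lambda_s(q_0)+M\,E(Wq_0).\tag{19}$$

We also need the cost of a terminal manoeuvre of prescribed length $\tau$. For $y>0$ and $\tau\ge2\sqrt{\kappa y}$, the least $\alpha$ with $\alpha(\tau-\alpha)\ge\kappa y$ is
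$$\alpha(\tau,y)=\tfrac12\big(\tau-\sqrt{\tau^2-4\kappa y}\big).$$
Using $(k+1)^2=\kappa+1$, we find
$$\Delta(\tau,y):=k\tau+2\alpha(\tau,y)-2\kappa\sqrt y=\frac{\kappa\big(\tau-2(k+1)\sqrt y\big)^2}{(k+1)\tau-2\kappa\sqrt y+\sqrt{\tau^2-4\kappa y}}.\tag{20}$$
The denominator lies in $(0,(k+2)\tau]$.

If $y=1+O_0(\theta)$ and $\tau=2(k+1)+O_0(\theta)$, the denominator is $4+O_0(\theta)$. In that case $\alpha=\alpha(\tau,y)=k+O_0(\theta)$ and $\beta=\tau-\alpha=k+2+O_0(\theta)$ are permitted in Lemma 2.

### A. Optimal cost

**Proposition 1.** Problem (3) is feasible, and its normalized optimal cost is
$$\hat J^*=\min_{P_s}Q+O_0(\theta).$$
Every optimal control has $T=1+\varepsilon^2\tau$, and there is $\bar\xi\in P_s$ with $Q(\bar\xi)\le\min_{P_s}Q+O_0(\theta)$ such that
$$\tau=2(k+1)\sqrt{1+\chi\theta\bar\xi_0}+O_0(\theta^{3/2}).\tag{21}$$
The measure $\nu$ given by Lemma 3 for this control satisfies
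$$\int q_0\,d\nu=O_1(1/M),\qquad\int(1-t)\,d\nu=R_0\big(\zeta_s-\eta-\bar\xi_0+O_0(\theta)\big).\tag{22}$$

*Proof.* Move a minimizer of $Q$ a distance $O_0(\theta)$ towards $\xi^\circ$. By Lemma 5(b), the resulting $v(\xi)$ satisfies (7). Apply Lemma 2 with $E=0$, $\alpha=k\sqrt{v_{N+1}}$ and $\beta=(k+2)\sqrt{v_{N+1}}$. Then (19) and Lemma 5(c) give feasibility and
$$\hat J^*\le\min_{P_s}Q+O_0(\theta).\tag{23}$$

Lemma 3 therefore applies to every optimal control. Put $\tau=\alpha+\beta$. From (10), and (9) with $q=q_0$,
$$\Gamma_s+\lambda\hat J^*\ge M\int q_0\,d\nu+\sum_{j=1}^N\gamma_jv_j+k\tau+2\alpha-O_2(\sqrt\varepsilon).\tag{24}$$
The left side is at most $O_1(1)$, and all main terms on the right are nonnegative. This proves the first part of (22).

Define
$$v_0=-\int(1-t)\,d\nu,\qquad y=v_{N+1}=\frac{\alpha\beta}\kappa-\int t\,d\nu.$$
The polynomial $q-q(0)(1-t)-q(1)t$ is divisible by $q_0$. Hence (9) shows that $v$ satisfies (6) up to $O_1(\|q\|/M)$. So $v=v(\xi)+O_1(1/M)$ for some $\xi$.

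For large $M$, the signs of $v_0,\dots,v_N$ and Lemma 5(b) imply that all constraint functions at $\xi$ are at least $-O_0(\theta)(1+\|\xi\|)$. Downward induction in (14) gives $\|\xi\|\le O_0(1)+O_0(\theta)\|\xi\|$, so $\xi=O_0(1)$. Moving $\xi$ a distance $O_0(\theta)$ towards $\xi^\circ$ gives a point $\bar\xi\in P_s$. Lemma 5(b) now yields the second part of (22), and
$$y=1+\chi\theta\bar\xi_0+O_0(\theta^2).$$

We have $\alpha(\tau-\alpha)\ge\kappa y>0$. Thus $\tau>0$, $T=1+\varepsilon^2\tau$, and $k\tau+2\alpha\ge2\kappa\sqrt y+\Delta(\tau,y)$. By (24) and Lemma 5(c),
$$\hat J^*\ge Q(\bar\xi)+\Delta(\tau,y)/\lambda-O_0(\theta).$$
Comparison with (23) proves the claims about $\hat J^*$ and $Q(\bar\xi)$, and shows $\Delta=O_0(\theta^3)$. Finally $k\tau\le\Delta+2\kappa\sqrt y=O_0(1)$, so (20) gives (21). ∎

By Lemma 4, the cost assertions of Theorem 2 hold with
$$V(s)=h\big(J_0+\varepsilon^2(M\Lambda_s(q_0)+\Gamma_s+\lambda\eta/2)\big),\qquad\delta=h\varepsilon^2\lambda\eta/4.$$

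### B. Beginning segment

Fix any optimal control. By Lemma 3, it has a switching function $\psi$ as in Theorem 1. Let $\tau,\bar\xi,\nu$ be as in Proposition 1. We determine the first control value by applying (5) to comparison controls with the same final time.

**Proposition 2.** If $s$ is rejected, then $\psi(0)>1$.

*Proof.* By Lemma 4(c), $Q(\bar\xi)=O_0(\eta)<1$, and hence $\bar\xi_0=\zeta_s+O_0(\eta)$. Move $\xi^s$ a distance $O_0(\theta)$ towards $\xi^\circ$, to a point $\xi'$ with $v_j(\xi')\ge0$ for all $j\ge1$. Then
$$Q(\xi')=O_0(\theta),\qquad v_0(\xi')=R_0(\eta+O_0(\theta))>0.$$
Put $y'=v_{N+1}(\xi')$. By (21) and $\theta\le\eta^2$, we have $\tau-2(k+1)\sqrt{y'}=O_0(\theta\eta)$. So $\Delta(\tau,y')=O_0(\theta^2\eta^2)$.

Replace the component $v_0(\xi')$ by $0$, and apply Lemma 2 with
$$E(p)=-\frac{v_0(\xi')}{W(0)}\,p(0),\qquad\alpha=\alpha(\tau,y'),\qquad\beta=\tau-\alpha.$$
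Here $E(Wq_0)=0$, so the normalized cost is
$$\hat J'=Q(\xi')+\Delta(\tau,y')/\lambda+O_0(\theta)=O_0(\eta^2).$$
On the other hand, $\hat J^*\ge\eta-O_0(\theta)$. Hence $\hat J^*-\hat J'\ge\eta/2$. By (5),
$$\psi(0)\ge\frac{\lambda\eta\,W(0)}{2\varepsilon^2v_0(\xi')},$$
which exceeds $1$ for small $\varepsilon$. ∎

**Proposition 3.** If $s$ is accepted, then $|\psi(0)|<1$.

*Proof.* The vector $v(\xi^\circ)$ satisfies (7) with margins $1/O_1(1)$. Let $E$ be any functional of norm at most a suitable $1/O_1(1)$. Since $N\ge D+1$, we can adjust the components $1,\dots,N$ of $v(\xi^\circ)$ to satisfy the equations of Lemma 2 while keeping (7).

Apply that lemma with $\alpha=\alpha(\tau,v_{N+1}(\xi^\circ))$ and $\beta=\tau-\alpha$. By (18) and (19),
$$\varepsilon^{-2}(J'-J)\le M\,E(Wq_0)+O_1(1).$$
So (5) gives $E(\varepsilon^2\bar\psi-MWq_0)\le O_1(1)$ for all such $E$. It follows that
$$\varepsilon^2\bar\psi=MWq_0+O_1(1),\tag{25}$$
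with an error bound independent of $M$.

We have $(Wq_0)'(0)=W(0)>0$. Choose $t_1=1/O_1(1)\le z_1/2$ with $(Wq_0)'\ge W(0)/2$ on $[0,t_1]$. For large $M$, (25) and (4) show that $\psi$ is strictly increasing there.

By Lemma 4(b), $\bar\xi_0\le\zeta_s-1$. Then (22) gives $\int(1-t)\,d\nu\ge R_0/2$, whereas
$$\int_{(t_1,1]}(1-t)\,d\nu\le t_1^{-1}\int q_0\,d\nu=O_1(1/M).$$
Thus $\nu([0,t_1])>0$. By the density formula in Lemma 3, $u<1$ on a subset of $[0,t_1]$ of positive measure. Hence $\psi\le1$ somewhere in $(0,t_1]$, and so $\psi(0)<1$.

Suppose $\psi(0)\le-1$. By (25), $|\psi'|=O_2(\varepsilon^{-2})$. So $\psi<1$, and hence $u\le0$, on an initial interval of length $\varepsilon^2/O_2(1)$. The density formula then gives $\int(1-t)\,d\nu\ge\varepsilon^{-2}/O_2(1)$. This contradicts (22) for small $\varepsilon$. ∎

*Completion of the proof of Theorem 2.* Since $\psi$ is continuous, Propositions 2 and 3 give the assertions about the first control value. It remains to bound the computation for rational data.

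The integers of Section V-A have polynomial bit length. Given the parameters, the nodes, $R_j$, $\gamma_j$, $\Lambda_s$, $\Gamma_s$, $W$ and $c_j$ arise in a fixed number of stages. Each stage forms sums and products of polynomially many rational numbers, or solves a rational linear system of polynomial size.

The constants in our estimates involve these numbers and their reciprocals, square roots, derivative bounds for polynomials of degree below $n$ on $[0,\bar T]$, and division by $W$. They also involve inverses of Vandermonde, Hermite and Gram matrices. By Cramer's rule, each $O_i$ constant is at most $2$ to a fixed polynomial in $n$ and the bit length of the data on which it may depend.

Each condition imposed on $\eta,\theta,1/M$ or $\varepsilon$ asks that a fixed positive power of it lie below a bound formed from earlier constants and parameters. These four numbers can therefore be chosen successively as powers of $1/4$ with polynomially bounded exponents. The same holds for $h$, by (2) and the estimate preceding (4). Choose the $d_j$ rational by bisection. Then $\mathbf x(s)$, $V(s)$ and $\delta$ are rational and computable in polynomial time. ∎

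### C. Discussion

*1) Hands-off control.* At the states $\mathbf x(s)$, the function $\psi$ is analytic and $|\psi(0)|\ne1$. So $|\psi|=1$ at only finitely many times, and every optimal control is bang-off-bang. Now $|u|\le\mathbf 1_{\{u\ne0\}}$, with equality for such controls. The cost $\int(k+\mathbf 1_{\{u\ne0\}})\,dt$ thus has the same minimum and minimizers at these states. Theorem 2 and both corollaries hold for that cost as well.

*2) Off-line design.* The plant in Corollary 2 depends only on $n$. So, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no amount of off-line computation yields exact controllers of Boolean circuit size polynomial in $n$ and the bit length of the state.

*3) Approximation.* The gap $\delta$ is exponentially small relative to the cost, and our results do not exclude good suboptimal controllers. Indeed, let $T_{\min}$ be the minimum time. An optimal final time lies in $[T_{\min},(1+1/k)T_{\min}]$, and the least fuel is nonincreasing in the horizon. Solving the convex fixed-time problem on a geometric grid of ratio $1+\rho$ therefore gives a cost within the factor $1+\rho$ of the optimum.

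### D. Example

The concave term in (OP) already has an effect in order four. We show that every controllable single-input plant of that order, for every $k>0$, has states arbitrarily near the origin with two optimal controls of different durations.

Take $N=1$, $D=0$, $z_1=\frac12$, $\Lambda(1)=1$ and $c_1\in[\kappa,3\kappa]$. Use the exact value $d_1=(2/(c_1W_1))^{1/2}$, so that the state depends continuously on $c_1$. The estimates below are uniform in $c_1$ as $\varepsilon\to0$.

Lemma 2 with $v=(0,1-y,y)$, $0<y\le1$, shows that the optimal cost satisfies $\varepsilon^{-2}(J-J_0)\le\min(c_1,2\kappa)+o(1)$. For an optimal control, Lemma 3 with $y=\alpha\beta/\kappa$ gives
$$\varepsilon^{-2}(J-J_0)\ge c_1(1-y)_++2\kappa\sqrt y+\big(\sqrt{(k+2)\alpha}-\sqrt{k\beta}\big)^2-o(1).$$
The first two terms sum to at least $\min(c_1,2\kappa)+2\kappa(\sqrt y-\min(y,1))$. So $y$ is near $0$ or near $1$. Correspondingly, $\varepsilon^{-2}(T-1)$ is near $0$ or near $2(k+1)$. The first case is forced at $c_1=\kappa$ and the second at $c_1=3\kappa$.

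Fix a small $\varepsilon$. The value function of a controllable system is continuous. By weak compactness, the set of $c_1$ admitting an optimal control of each kind is closed. These two nonempty sets cover $[\kappa,3\kappa]$, so they meet. A common point gives the required state.

## VII. Conclusion

In this article we embedded nondeterministic circuits in the exact time-fuel optimal feedback of an arbitrary controllable single-input plant, with order linear in the circuit size. This gives an exponential lower bound for polynomial switching rules. It also shows that, for efficiently constructible plant families, classifying initial states by their optimal sequences is NP-hard.

The hard states are specially constructed. The complexity of the feedback at typical states remains open, as does the best exponent in Corollary 1.
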